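\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]

\newcommand{\infint}{\int_{-\infty}^{\infty}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{The winding of the empirical characteristic function of a discretely observed L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral estimators of a L\'evy triplet are weighted integrals of the distinguished logarithm of the empirical characteristic function. Given $n$ increments of a process with finite jump activity, finite variance and volatility $\sigma>0,$ we describe this logarithm beyond the range where it estimates the characteristic exponent. Its imaginary part grows with slope equal to the drift up to the frequency $\sigma^{-1}\sqrt{\log n},$ and with slope equal to the sample mean afterwards. At frequency $T=n^a$ the deviation from the latter slope has order $\sqrt{T}.$ It is asymptotically normal unless $a$ is an even integer, and the limit variance is a step function of $a.$ At the steps the limit has a Poisson component. For fixed $n\geq 5$ the deviation has the almost sure growth exponent $(n-3)/(2n-4).$ This determines the exponent of the remainder in Lagrange's mean motion problem for equal coefficients and almost all frequencies.
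\end{abstract}

\section{Introduction}

The law of a L\'evy process is determined by its characteristic triplet, and the triplet enters linearly into the logarithm of the characteristic function of an increment. Much of nonparametric inference from low frequency data is built on this fact. One takes the logarithm, or a logarithmic derivative, of the empirical characteristic function and integrates it against a kernel. This has been done for compound Poisson processes in \cite{coca,duval,vanes}, and in the presence of a Brownian component in \cite{gug1,gug2,neumann}. A version for option prices is given in \cite{belomestny}.

We work in the model of Gugushvili \cite{gug1}. The increments $X_1,\ldots,X_n$ of the process over unit time intervals are independent copies of a random variable $X$ with characteristic function $\phi=e^{\psi},$ where
\begin{equation}
\label{lk}
\psi(t)=i\gamma t-\frac12\sigma^2t^2+\infint(e^{itx}-1)\rho(x)dx
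\end{equation}
and $\lambda=\infint\rho(x)dx<\infty.$ Let $\phi_{emp}(t)=n^{-1}\sum_{j}e^{itX_j},$ and let $\Log\phi_{emp}$ be its distinguished logarithm, that is, the continuous branch vanishing at zero. The drift is estimated in \cite{gug1} by an average slope of
\begin{equation*}
A_n(t)=\Im\Log\phi_{emp}(t)
\end{equation*}
over a window $|t|\leq 1/h.$ A recurring issue there is the number of turns that $\phi_{emp}$ makes around the origin. It is handled by truncating the logarithm, discarding an exceptional event, and keeping the window so short that $\phi_{emp}$ has to follow $\phi.$

We ask how $\phi_{emp}$ winds once it no longer follows $\phi,$ and what the estimators then estimate. It is known that $\phi_{emp}-\phi$ is uniformly small on very long intervals \cite{csorgo}, and the first zero of $\Re\phi_{emp}$ has been studied in \cite{heathcote}. Such results do not control the logarithm where $|\phi|$ is below the noise level $n^{-1/2}.$ We show that in this range the slope of $A_n$ is the sample mean $\bar X_n,$ and we then study the remainder
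\begin{equation*}
D_n(t)=A_n(t)-t\bar X_n.
\end{equation*}

Two lines of earlier work are closest to ours. The first concerns stationary complex Gaussian processes, which $\sqrt n\phi_{emp}$ resembles locally at high frequencies. The variance of their winding was computed by Le Doussal, Etzioni and Horovitz \cite{ledoussal}. Buckley and Feldheim \cite{buckley} proved and extended the formula and obtained a central limit theorem, see also \cite{azais}. We find that the Gaussian answer is correct for $D_n(T)$ when $(\log n)^2\leq T=o(n^2),$ but fails from $T\asymp n^2$ onwards. One term of the series for the variance is lost each time $T$ passes an even power of $n.$

The second is Lagrange's problem of mean motion, which asks whether the argument of a finite sum $\sum_jc_je^{itx_j}$ is asymptotically linear in $t.$ Weyl \cite{weyl} computed the slope for rationally independent frequencies, and Jessen and Tornehave \cite{jessen} proved its existence in general. For equal coefficients Weyl's formula gives, in our notation, $D_n(t)=o(t)$ for fixed $n.$ With three terms the remainder is a discrepancy of a circle rotation and is typically unbounded \cite{bernstein}. We know of no determination of its growth exponent for five or more terms. We show that for equal coefficients it is $(n-3)/(2n-4).$ The same exponent was found by Dolgopyat and Fayad \cite{dolgopyat} for visits of a translation of an $(n-2)$-dimensional torus to a strictly convex body, and we borrow the separation of resonant and non-resonant harmonics from that paper and from Kesten \cite{kesten}. Those papers obtain limit laws, using a random starting point that makes the harmonics orthogonal. Here the starting point is fixed, since $\phi_{emp}(0)=1,$ and the observable is not square integrable. Our substitute for orthogonality is a dimension-free inequality, Lemma \ref{lem-cov}, which serves for both growing and fixed $n.$

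Section \ref{first} gives the limits of the estimators for arbitrary small bandwidths. Section \ref{fluct} contains the limit theorem for $D_n,$ and Section \ref{fixed} treats a fixed sample size. Section \ref{proofs} contains the proofs.

\section{Estimation of $\sigma,\lambda$ and $\gamma$ with a small bandwidth}
\label{first}

The triplet is fixed, and the following condition is in force throughout.

\begin{cnd}
\label{cnd-triplet}
We have $\sigma>0$ and $\infint(1+x^2)\rho(x)dx<\infty.$
\end{cnd}

Neither smoothness nor symmetry of $\rho$ is assumed. We write
\begin{equation*}
\mu=\ex[X]=\gamma+\infint x\rho(x)dx,\qquad \tau_n=\frac{\sqrt{\log n}}{\sigma},\qquad T=\frac1h.
\end{equation*}
Thus $|\phi(\tau_n)|$ is of order $n^{-1/2}.$ Our first theorem shows that the logarithm exists at all frequencies, and that it stays near $\psi$ all the way to $\tau_n.$

\begin{thm}
\label{thm-log}
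If $n\geq5,$ then almost surely $\phi_{emp}$ has no real zero. Moreover, as $n\to\infty,$
\begin{equation*}
\int_0^{\tau_n}|(\Log\phi_{emp})'(t)-\psi'(t)|dt=O_P(1).
\end{equation*}
\end{thm}

We can therefore use the estimators of \cite{gug1} without truncation. After a change of variable they read
\begin{gather*}
\tilde\sigma_n^2=h^2\int_{-1}^1\log|\phi_{emp}(sT)|v(s)ds,\qquad
\tilde\lambda_n=\int_{-1}^1\log|\phi_{emp}(sT)|u(s)ds,\\
\tilde\gamma_n=h\int_{-1}^1A_n(sT)w(s)ds.
\end{gather*}

\begin{cnd}
\label{cnd-kernel}
The kernels $u,v,w$ are real and continuous on $[-1,1],$ with $\int v=\int s^2u=0,$ $\int s^2v=-2,$ $\int u=-1$ and $\int sw=1.$
\end{cnd}

Put $W_w(s)=\int_s^1(w(r)-w(-r))dr,$ so that $\int_0^1W_w=1.$ As $A_n$ is odd,
\begin{equation}
\label{gammaW}
\tilde\gamma_n=\frac1T\int_0^TW_w(t/T)dA_n(t).
\end{equation}

\begin{thm}
\label{thm-lln}
Let $n\to\infty,$ $T\to\infty$ and $\tau_n/T\to s_0\in[0,\infty).$ For every bounded measurable $W:[0,1]\to\mathbb{R},$
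\begin{equation}
\label{lln}
\frac1T\int_0^TW(t/T)dA_n(t)\stackrel{P}{\to}\gamma\int_0^{s_0\wedge1}W(s)ds+\mu\int_{s_0\wedge1}^1W(s)ds.
\end{equation}
With $W=W_w$ this gives the limit of $\tilde\gamma_n.$ Furthermore,
\begin{equation*}
\tilde\sigma_n^2\stackrel{P}{\to}-\frac{\sigma^2}2\int_{-1}^1(s^2\wedge s_0^2)v(s)ds,\qquad
h^2\tilde\lambda_n\stackrel{P}{\to}-\frac{\sigma^2}2\int_{-1}^1(s^2\wedge s_0^2)u(s)ds.
\end{equation*}
\end{thm}

The bandwidth in \cite{gug1} is $h=(\eta\log n)^{-1/2}$ with $\eta<\Sigma^{-2},$ where $\Sigma$ is a known upper bound for $\sigma.$ For bandwidths of this form $s_0=(\eta\sigma^2)^{-1/2}.$ Hence $\tilde\gamma_n$ and $\tilde\sigma_n^2$ are consistent for $\eta\leq\sigma^{-2},$ and in general for no larger $\eta.$ The drift estimator does not become erratic past the threshold. Its limit moves continuously from $\gamma$ to $\mu.$

\section{Fluctuations of the argument}
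\label{fluct}

Let $q_m$ be the density of $X_1+\cdots+X_m-m\mu,$ and set
\begin{equation}
\label{Vm}
V_m=\infint\frac{|\phi(t)|^{2m-2}|\phi'(t)-i\mu\phi(t)|^2}{1-|\phi(t)|^2}dt
=\sum_{r\geq m}\frac{2\pi}{r^2}\infint x^2q_r(x)^2dx.
\end{equation}
The first integrand is bounded near zero, so $V_m$ is finite. The second expression follows from the geometric series and Parseval's identity. The sequence $V_m$ decreases strictly to zero.

\begin{cnd}
\label{cnd-T}
We have $T\geq(\log n)^2,$ and for some integer $m\geq1,$
\begin{equation*}
T/n^{2m-2}\to\infty,\qquad T/n^{2m}\to\kappa\in[0,\infty).
\end{equation*}
\end{cnd}

Up to passing to subsequences, this covers every $T$ between $(\log n)^2$ and a power of $n.$ The next theorem is our first main result.

\begin{thm}
\label{thm-clt}
Assume Condition \ref{cnd-T}. Let $W:[0,1]\to\mathbb{R}$ be bounded and measurable, let $\Phi(y)=\int_0^1W(s)\cos(sy)ds,$ and put
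\begin{equation*}
Y_n=\frac1{\sqrt T}\int_0^TW(t/T)dD_n(t).
\end{equation*}
If $\kappa=0,$ then $Y_n$ converges in distribution to $N(0,V_m\|W\|_2^2).$ If $\kappa>0,$ then for every real $z$ the expectation $\ex[e^{izY_n}]$ converges to
\begin{equation*}
\exp\left[-\frac{z^2}2V_{m+1}\|W\|_2^2+\frac1{2\kappa (m!)^2}\iint_{\mathbb{R}^2}(e^{iz\Delta}-1-iz\Delta)q_m(x)^2dxdy\right],
\end{equation*}
where $\Delta=\Delta(x,y)=2(-1)^{m-1}(m-1)!\sqrt\kappa\,x\Phi(y).$
\end{thm}

For $W=1$ we have $Y_n=D_n(T)/\sqrt T,$ and for $W=W_w$ we have $Y_n=h^{-1/2}(\tilde\gamma_n-\bar X_n).$ Step functions $W$ give the finite-dimensional distributions of $D_n(sT)/\sqrt T,$ which are asymptotically Brownian when $\kappa=0.$

The constant $V_1$ is the asymptotic variance in \cite{buckley} for the Gaussian process with covariance $\phi.$ For $T=n^a,$ with $a>0$ not an even integer, the correct constant is instead $V_{\lceil a/2\rceil}.$ For instance, if there are no jumps, then
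\begin{equation*}
n^{-a/2}D_n(n^a)\stackrel{D}{\to}N\Bigl(0,\frac{\sigma\sqrt\pi}2\sum_{r>a/2}r^{-3/2}\Bigr).
\end{equation*}

The steps have a simple explanation. The $r$th term in \eqref{Vm} comes from pairs of disjoint $r$-element subsamples whose sums agree to within $1/T.$ There are about $n^{2r}/T$ such pairs. They give a normal contribution when this number is large, a Poisson contribution when it is of order one, and nothing when it is small. For $U$-statistics of close pairs of points this kind of transition is classical, see \cite{janson}. The main work is to reduce the singular functional $D_n$ to finitely many such statistics.

If $\rho$ is symmetric, as in the uniform risk bound for $\tilde\gamma_n$ in \cite{gug1}, then $\mu=\gamma.$ Theorem \ref{thm-clt} then shows that $\tilde\gamma_n$ with $h=1/n$ is, like $\bar X_n,$ a $\sqrt n$-consistent estimator of the drift.

\section{Upper and lower bounds for a fixed sample size}
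\label{fixed}

Since $V_m\to0,$ one expects fluctuations of smaller order than $\sqrt t$ when $n$ is fixed and $t\to\infty.$ Our second main result gives their exponent.

\begin{thm}
\label{thm-fixed}
Fix $n\geq5$ and let $\alpha=(n-3)/(2n-4).$ Almost surely, as $t\to\infty,$
\begin{equation*}
D_n(t)=O(t^{\alpha}(\log t)^3)\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\log|D_n(t)|}{\log t}=\alpha.
\end{equation*}
\end{thm}

In particular $\tilde\gamma_n=\bar X_n+O(h^{1-\alpha}|\log h|^3)$ almost surely as $h\to0.$ The sample has a positive density on $\mathbb{R}^n,$ so the theorem is equivalent to the same statement about the argument of $\sum_je^{itx_j}$ for Lebesgue almost every $(x_1,\ldots,x_n).$

The lower bound uses the curvature of the set $\{\theta:\sum_je^{i\theta_j}=0\}$ of equilateral $n$-gons. For $n=3$ and $n=4$ this set is a union of flat pieces, and we make no claim in those cases. Nor do we obtain a limit law for fixed $n.$

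\section{Proofs}
\label{proofs}

Subtracting $\mu$ from the observations changes $A_n(t)$ by $-\mu t$ and $\gamma$ by $-\mu,$ and leaves $D_n$ and $|\phi_{emp}|$ unchanged. We therefore assume $\mu=0.$ By \eqref{lk},
\begin{equation}
\label{basic}
|\psi''(t)|\lesssim1,\qquad|\psi'(t)|\lesssim|t|,\qquad e^{-2\lambda}\leq|\phi(t)|e^{\sigma^2t^2/2}\leq1.
\end{equation}
The positive constants $c,C,$ and those implied by $\lesssim,$ may depend on the triplet and on quantities declared fixed. They depend on $n$ only where $n$ is fixed. We write $\bX=(X_1,\ldots,X_n),$ $S=n\phi_{emp},$ $Z=\sqrt n\phi_{emp}$ and $\nu=\sqrt n|\phi|.$ The Euclidean norm is $|\cdot|,$ and $J_l$ is the Bessel function of the first kind. We begin with four lemmas.

\begin{lem}
\label{lem-density}
Fix $t_0>0.$ Let $\vartheta_j$ be i.i.d.\ angles, either uniform or distributed as $tX$ with $t\geq t_0.$ For $\ell\geq5$ the variable $\ell^{-1/2}\sum_{j\leq\ell}e^{i\vartheta_j}$ has a density on $\mathbb{C}$ that is bounded uniformly in $\ell$ and $t.$ Also $|J_0(x)|\leq(1+cx^2)^{-1/4}.$ Finally, for $n\geq5,$ $M,T\geq1$ and $0<\delta\leq1,$
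\begin{equation}
\label{smallball}
\pr\Bigl(\min_{t_0\leq t\leq2T}|S(t)|\leq\delta\Bigr)\lesssim M^{-1}+MT\delta.
\end{equation}
\end{lem}

\begin{proof}
The law of $\vartheta_1$ on the circle is the convolution of a wrapped $N(0,\sigma^2t_0^2)$ law with a probability measure. Its density is thus bounded below and has a bounded derivative, uniformly in $t.$ Let $g(\xi),$ $\xi\in\mathbb{R}^2,$ be the characteristic function of $e^{i\vartheta_1}.$ In the uniform case $g(\xi)=J_0(|\xi|).$ In general the lower bound on the density gives
\begin{equation*}
1-|g(\xi)|\gtrsim1-|J_0(|\xi|)|\gtrsim1\wedge|\xi|^2,
\end{equation*}
and van der Corput's lemma gives $|g(\xi)|\lesssim|\xi|^{-1/2}.$ Hence $|g(\xi)|\leq(1+c|\xi|^2)^{-1/4}.$ Then $|g(\xi/\sqrt\ell)|^\ell\leq(1+c|\xi|^2/5)^{-5/4},$ which is integrable, and the density bound follows.

Outside an event of probability $O(1/M)$ we have $|S'|\leq\sum_j|X_j|\leq nM.$ The event in \eqref{smallball} then forces $|S|\leq2\delta$ on a subinterval of $[t_0,2T+1]$ of length $\delta/(nM).$ The expected measure of the set of such $t$ is $O(T\delta^2/n).$ Markov's inequality gives \eqref{smallball}.
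\end{proof}

\begin{lem}
\label{lem-moment}
Let $n\geq10,$ $t\geq1$ and $N=n^{-1/2}\sum_j(g(X_j)-\ex[g(X)]).$ Then
\begin{equation*}
\left\|\frac1{Z(t)}\right\|_{3/2}\lesssim\frac1{1+\nu(t)},\qquad
\left\|\frac N{Z(t)}\right\|_{3/2}\lesssim\frac{\|g(X)\|_2}{1+\nu(t)}.
\end{equation*}
\end{lem}

\begin{proof}
Split the sample into two nearly equal parts, and accordingly write $Z(t)=\ex[Z(t)]+Z_1+Z_2$ and $N=N_1+N_2$ with centred summands. The $Z_i$ have uniformly bounded densities and uniformly bounded moments of each order. It follows that
\begin{equation*}
\ex|z+Z_2|^{-3/2}\lesssim(1+|z|)^{-3/2},\qquad z\in\mathbb{C}.
\end{equation*}
Indeed, $\ex|z+Z_2|^{-7/4}\lesssim1,$ which settles $|z|\leq1.$ For $|z|>1$ only the event $|Z_2|>|z|/2$ matters. It has probability $O(|z|^{-11}),$ and H\"older's inequality applies.

Condition on the first part and take $z=\ex[Z(t)]+Z_1.$ Since $(1+|z|)^{-1}\leq(1+|Z_1|)/(1+\nu(t)),$ we obtain the first bound, and also
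\begin{equation*}
(1+\nu(t))\|N_1/Z(t)\|_{3/2}\lesssim\|N_1\|_2\,\|1+|Z_1|\|_6\lesssim\|g(X)\|_2.
\end{equation*}
The term $N_2$ is treated in the same way.
\end{proof}

For $k\in\mathbb{Z}^n\setminus\{0\}$ let $k^*=k/\gcd(k)$ be the primitive vector in the direction of $k.$

\begin{lem}
\label{lem-cov}
Let $a_k\in\mathbb{C}^n,$ $k\in\mathbb{Z}^n\setminus\{0\},$ be absolutely summable. Let $g\in L^2$ be supported in $[U,2U],$ where $U\geq6\tau_n.$ Then, uniformly in $n\geq5,$
\begin{equation*}
\ex\Bigl|\int g(t)\sum_{k\neq0}(a_k\cdot\bX)e^{itk\cdot\bX}dt\Bigr|^2\lesssim\|g\|_2^2\sum_{k\neq0}|a_k|^2\Bigl(\frac1{|k^*|}+\frac1U\Bigr).
\end{equation*}
\end{lem}

\begin{proof}
For $a,b\in\mathbb{C}^n$ and $y\in\mathbb{R}^n,$ the expectation $\ex[(a\cdot\bX)(b\cdot\bX)e^{iy\cdot\bX}]$ equals
\begin{equation*}
-\Bigl(\sum_ja_jb_j\psi''(y_j)+\sum_ja_j\psi'(y_j)\sum_jb_j\psi'(y_j)\Bigr)\prod_j\phi(y_j).
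\end{equation*}
By \eqref{basic} its modulus is at most $C|a||b|e^{-2c_0|y|^2},$ with $c_0=\sigma^2/8.$ Expand the square in the statement and use
\begin{equation*}
2|g(t)g(s)||a_k||a_{k'}|\leq|g(s)|^2|a_k|^2+|g(t)|^2|a_{k'}|^2.
\end{equation*}
By symmetry the left-hand side in the statement is at most a constant times
\begin{equation}
\label{schur}
\sum_{k\neq0}|a_k|^2\int|g(s)|^2\int_U^{2U}\sum_{k'\in\mathbb{Z}^n}e^{-2c_0|tk-sk'|^2}dt\,ds.
\end{equation}
Let $\|\cdot\|$ denote the distance to $\mathbb{Z}^n.$ For $s\geq6\tau_n$ and every real $x,$
\begin{equation*}
\sum_{l\in\mathbb{Z}}e^{-c_0(x-sl)^2}\leq1+Ce^{-c_0s^2/4}\leq1+C/n.
\end{equation*}
Hence the sum over $k'$ is at most $e^Ce^{-c_0s^2\|(t/s)k\|^2},$ and the integral over $t$ in \eqref{schur} is at most $Cs\int_0^1e^{-c_0s^2\|xk\|^2}dx.$ This is $O(1/|k^*|+1/s),$ as required, once we show that the set $B=\{x\in\mathbb{R}/\mathbb{Z}:\|xk\|\leq\epsilon\}$ has measure
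\begin{equation}
\label{bohr}
|B|\lesssim\epsilon/|k^*|+\epsilon^2
\end{equation}
with an absolute constant.

Multiplication by a nonzero integer preserves Lebesgue measure on $\mathbb{R}/\mathbb{Z},$ so we may take $k=k^*.$ We may also take $\epsilon<1/100.$ If every lattice point within distance $\epsilon$ of the line $\mathbb{R}k$ lies on this line, then $|B|\leq2\epsilon/|k|.$ Otherwise some point of the line is congruent modulo $\mathbb{Z}^n$ to a vector $e\perp k$ with $0<|e|\leq\epsilon.$ Take an integer multiple $e'$ of $e$ with $3\epsilon\leq|e'|\leq4\epsilon.$ The vectors
\begin{equation*}
ie'+3\epsilon jk/|k|,\qquad i,j\in\mathbb{Z}\cap[0,1/(20\epsilon)],
\end{equation*}
are congruent to points $x_{ij}k$ of the line, and their mutual distances lie in $[3\epsilon,1/2).$ The translates $B+x_{ij}$ are therefore disjoint, and $|B|\leq(20\epsilon)^2.$ This proves \eqref{bohr}.
\end{proof}

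Next we expand $A_n'$ in harmonics. On the torus $\mathbb{T}^n=(\mathbb{R}/2\pi\mathbb{Z})^n,$ with normalised measure, let $P(\theta)=\sum_je^{i\theta_j}.$ Let $\zeta$ be a rotation invariant random point of the plane with a smooth density supported in the unit disc. Write its characteristic function as $\phi_\zeta(|\xi|).$ The mean of $1/(z+re^{i\vartheta})$ over $\vartheta$ is $1_{\{r<|z|\}}/z$ for $r\neq|z|.$ Hence, for $0<\delta\leq1,$
\begin{equation}
\label{newton}
F(\theta):=\ex\Bigl[\frac1{P(\theta)+\delta\zeta}\Bigr]=\frac{\pr(\delta|\zeta|<|P(\theta)|)}{P(\theta)}.
\end{equation}
The function $F$ is smooth and equals $1/P$ where $|P|\geq\delta.$ Denote its Fourier coefficients by $\hat F(l).$ With $e_j$ the unit vectors, from now on
\begin{equation*}
a_k=(\hat F(k-e_j))_{j\leq n}.
\end{equation*}
We refer to $\hat F(l),$ viewed as the $j$th coordinate of $a_{l+e_j},$ as the entry $(l,j).$ Formula \eqref{bessel} below extends to all harmonics the classical Bessel integral for the mean motion, cf.\ \cite{weyl}.

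\begin{lem}
\label{lem-fourier}
Let $n\geq5.$ Then $\hat F(l)=0$ unless $\sum_jl_j=-1,$ in which case
\begin{equation}
\label{bessel}
\hat F(l)=-\int_0^\infty\phi_\zeta(\delta x)\prod_jJ_{l_j}(x)dx.
\end{equation}
Moreover,
\begin{gather}
\label{energy}
\sum_k|a_k|^2=n\sum_l\hat F(l)^2\lesssim\log(n/\delta),\\
\label{degree}
n\sum_{|\supp l|\leq N}\hat F(l)^2\lesssim\log(2N),\qquad1\leq N\leq n/10.
\end{gather}
If $T\geq1$ and $\delta=T^{-3},$ then outside an event of probability $O(1/T),$
\begin{equation}
\label{expansion}
D_n'(t)=\Re\sum_{k\neq0}(a_k\cdot\bX)e^{itk\cdot\bX}+O(T^{-6}|\bar X_n|),\qquad1\leq t\leq2T.
\end{equation}
\end{lem}

\begin{proof}
Fourier inversion in polar coordinates gives
\begin{equation*}
\ex\Bigl[\frac1{z+\delta\zeta}\Bigr]=\frac1{2\pi i}\int_0^\infty\int_0^{2\pi}\phi_\zeta(\delta x)e^{-i\vartheta}e^{ix\Re(ze^{-i\vartheta})}d\vartheta dx.
\end{equation*}
Put $z=P(\theta)$ and insert $e^{ix\cos(\theta_j-\vartheta)}=\sum_pi^pJ_p(x)e^{ip(\theta_j-\vartheta)}.$ Integration over $\vartheta$ yields \eqref{bessel}. By \eqref{newton} we have $|F|\lesssim|P|^{-1}\wedge\delta^{-1}.$ As $P/\sqrt n$ has a bounded density, \eqref{energy} follows.

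Let $\ell=\lfloor n/(2N)\rfloor\geq5,$ and average $F$ over a set of $\ell$ coordinates. Write $P=P_1+P_2,$ where $P_2$ is the sum over these coordinates. The variable $P_2+\delta\zeta$ is rotation invariant and has density $O(1/\ell).$ As in \eqref{newton}, the average is $O(|P_1|^{-1}\wedge\ell^{-1/2}).$ By Lemma \ref{lem-density} its squared $L^2$ norm is $O(n^{-1}\log(2N)).$ This squared norm is the sum of $\hat F(l)^2$ over those $l$ that vanish on the chosen coordinates. A given support of size at most $N$ is missed by a proportion at least $1-N\ell/n\geq1/2$ of all choices. Averaging over the choices proves \eqref{degree}.

Finally, apply \eqref{smallball} with $t_0=1$ and $M=T.$ Where $|S(t)|\geq\delta,$
\begin{equation*}
A_n'(t)=\Re\sum_jX_je^{itX_j}F(t\bX)=\Re\sum_k(a_k\cdot\bX)e^{itk\cdot\bX}.
\end{equation*}
The coordinates of $a_0$ are equal, and their sum is $\int PF=1+O(\delta^2).$ This gives \eqref{expansion}.
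\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-log}]
In \eqref{smallball} let $\delta\to0$ and then $M\to\infty.$ Since $t_0$ and $T$ are arbitrary and $S(-t)=\overline{S(t)},$ there are almost surely no real zeros.

On $[0,1]$ the function $\phi_{emp}$ converges uniformly to $\phi,$ and $|\phi_{emp}'|\leq n^{-1}\sum_j|X_j|.$ This interval therefore contributes $O_P(1).$ For $t\geq1$ apply Lemma \ref{lem-moment} to the centred function $g(x)=(ix-\psi'(t))e^{itx}.$ It gives
\begin{equation}
\label{inside}
\ex\int_1^{\tau_n}\Bigl|\frac{Z'(t)}{Z(t)}-\psi'(t)\Bigr|dt\lesssim\frac1{\sqrt n}\int_1^{\tau_n}te^{\sigma^2t^2/2}dt\lesssim1.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lln}]
Lemma \ref{lem-moment} with $g(x)=ixe^{itx}$ gives
\begin{equation}
\label{outside}
\|A_n'(t)\|_{3/2}\lesssim1+t\nu(t),\qquad t\geq1.
\end{equation}
We have $\int_{\tau_n}^\infty t\nu(t)dt\lesssim1,$ and $\Im\psi'$ is bounded. With \eqref{inside} this shows that
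\begin{equation}
\label{variation}
\ex\int_I|A_n'(t)|dt\lesssim1+|I|
\end{equation}
for every interval $I\subset[1,\infty).$

By the Riemann--Lebesgue lemma $\Im\psi'(t)\to\gamma$ as $t\to\infty.$ By Theorem \ref{thm-log}, the range $t\leq\tau_n$ therefore gives the first term of \eqref{lln}. For $s_1>s_0,$ the range $\tau_n\leq t\leq s_1T$ contributes $O(s_1-s_0)+o(1)$ in $L^1,$ by \eqref{variation}. Since $\mu=0,$ it remains to prove that $\int_{s_1}^1W(s)A_n'(sT)ds\to0$ in probability when $s_0<s_1<1.$

On this range $t\nu(t)\to0$ uniformly. Take distinct $s,s'\in[s_1,1].$ By Lindeberg's theorem the variables $Z(sT),$ $Z'(sT),$ $Z(s'T),$ $Z'(s'T)$ converge jointly to independent, centred, rotation invariant normal variables. Indeed, their means tend to zero, $\phi'(0)=0,$ and $\phi,\phi',\phi''$ vanish at infinity. So $A_n'=\Im(Z'/Z),$ evaluated at $sT$ and $s'T,$ converges to a pair of independent symmetric variables. If $A_n'$ is clipped at $\pm M,$ the second moment of the integral thus tends to zero by dominated convergence. By \eqref{outside}, clipping changes the integral by $O(M^{-1/2})$ in $L^1.$ This proves \eqref{lln}.

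For the modulus, use $|\log x|\leq x+1/x$ with $x=|Z(t)|/(1+\nu(t)).$ Lemma \ref{lem-moment} and \eqref{basic} give
\begin{equation*}
\ex\Bigl|\log|\phi_{emp}(t)|+\frac{\sigma^2}2(t\wedge\tau_n)^2\Bigr|\lesssim1,\qquad t\geq1.
\end{equation*}
On $[0,1]$ the expression inside is uniformly $O_P(1).$ Integrating against $v$ and $u$ gives the remaining two limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-clt}]
We make several approximations. Each has an error that is small in probability when first $n\to\infty$ and then an auxiliary parameter tends to its limit. This suffices by Theorem 3.2 of \cite{billingsley}.

\emph{Step 1: removal of high orders.} Take $\delta=T^{-3},$ so that $\log(n/\delta)\lesssim\log n.$ By Theorem \ref{thm-log} and \eqref{variation}, the range $t\leq6\tau_n$ contributes $O_P(\tau_n/\sqrt T)=o_P(1)$ to $Y_n.$ By \eqref{expansion} we have $Y_n=\Re Y(a,W)+o_P(1),$ where
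\begin{equation*}
Y(a,W)=\frac1{\sqrt T}\int_{6\tau_n}^TW(t/T)\sum_{k\neq0}(a_k\cdot\bX)e^{itk\cdot\bX}dt.
\end{equation*}
Let $a'$ be obtained from $a$ by setting some entries to zero, and put $Q(a')=\sum_{k\neq0}|a_k'|^2/|k^*|.$ Lemma \ref{lem-cov} on dyadic intervals and \eqref{energy} give
\begin{equation}
\label{L2}
\|Y(a',W)\|_2\lesssim Q(a')^{1/2}\sum_{i\geq0}\|W1_{[2^{-i-1},2^{-i}]}\|_2+\|W\|_\infty\frac{\log T\sqrt{\log n}}{\sqrt T}.
\end{equation}
The last term tends to zero. If $k=l+e_j\neq0,$ then $|k^*|^2\geq|\supp k|\geq|\supp l|/2.$ Group the entries dyadically by $|\supp l|,$ using \eqref{degree} for sizes up to $n/20$ and \eqref{energy} for the rest. The entries with $|\supp l|\geq N$ then contribute at most
\begin{equation}
\label{tail}
CN^{-1/2}\log(2N)+Cn^{-1/2}\log n
\end{equation}
to $Q(a).$ In particular $Q(a)\lesssim1.$

Approximate $W$ in $L^2$ by uniformly bounded smooth functions with compact support in $(0,1).$ For the difference, the series in \eqref{L2} tends to zero by dominated convergence. Also $\infint\Phi^2=\pi\|W\|_2^2,$ so the claimed limit law is continuous in $W\in L^2.$ We may thus fix a smooth $W$ with compact support in $(0,1),$ and then $\Phi$ is a Schwartz function. By \eqref{L2} and \eqref{tail} we may also fix $M\geq m$ and keep only the entries with $|\supp l|<2M.$ At the end we let $M\to\infty.$

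\emph{Step 2: reduction to $U$-statistics.} Among the entries kept, those with $l_j\neq0$ have sum of squares $O(1/n),$ by \eqref{degree}. Next consider those $l$ with $|\supp l|=s$ that have a coordinate of modulus at least two. Parseval's identity for $e^{ix\sin\vartheta}$ gives $\sum_{p\neq0}J_p(x)^2\leq x^2$ and $\sum_{|p|\geq2}J_p(x)^2\leq x^4.$ By \eqref{bessel}, the Cauchy--Schwarz inequality and the bound on $J_0$ in Lemma \ref{lem-density}, the sum of $\hat F(l)^2$ over these $l$ is at most
\begin{equation*}
Cn^s\int_0^\infty|J_0(x)|^{n-2M}dx\int_0^\infty|J_0(x)|^{n-2M}x^{2s+2}dx\lesssim n^{-2}.
\end{equation*}
Each $l$ gives $n$ entries. Both groups of entries are therefore negligible by \eqref{L2}.

In each remaining entry, $k=l+e_j$ has $r$ coordinates equal to $1,$ among them the $j$th, and $r$ coordinates equal to $-1,$ for some $r\leq M.$ Its other coordinates vanish. We call $r$ the order of $k.$ The value of the entry is
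\begin{equation*}
c_{r,n}=(-1)^{r-1}\int_0^\infty\phi_\zeta(\delta x)J_1(x)^{2r-1}J_0(x)^{n-2r+1}dx.
\end{equation*}
Substituting $x=y/\sqrt n$ and using dominated convergence, we get
\begin{equation*}
n^rc_{r,n}\to c_r:=(-1)^{r-1}\int_0^\infty(y/2)^{2r-1}e^{-y^2/4}dy=(-1)^{r-1}(r-1)!.
\end{equation*}
Let $\mathcal{K}_r$ contain one vector from each pair $\pm k$ of order $r,$ so that $|\mathcal{K}_r|\sim n^{2r}/(2(r!)^2).$ Put $y_k=\sum_j|k_j|X_j.$ What remains of $Y_n$ is $\sum_{r\leq M}H_r,$ where
\begin{equation*}
H_r=c_{r,n}\sqrt T\sum_{k\in\mathcal{K}_r}y_k\Phi(Tk\cdot\bX).
\end{equation*}

\emph{Step 3: low orders and large weights.} The pair $(y_k,k\cdot\bX)$ has the law of $(\xi+\xi',\xi-\xi'),$ where $\xi,\xi'$ are independent with the bounded continuous density $q_r.$ Hence
\begin{equation}
\label{local}
T\ex[\chi(y_k)G(Tk\cdot\bX)]=\int G(y)\int\chi(2x-y/T)q_r(x)q_r(x-y/T)dx\,dy.
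\end{equation}
If $|\chi(x)|\leq\chi_0(|x|)$ with $\chi_0$ nondecreasing, the inner integral is bounded by $2\|q_r\|_\infty\ex[\chi_0(2|\xi|)].$ In particular $\ex|H_r|\lesssim n^r/\sqrt T\to0$ for $r<m.$

For $r\geq m$ replace $y_k$ by $\chi_\epsilon(y_k)=\sin(\epsilon y_k)/\epsilon,$ and call the result $H_r^\epsilon.$ By \eqref{local}, the diagonal terms of $\ex[(H_r-H_r^\epsilon)^2]$ sum to $O(\ex[\xi^2(1\wedge\epsilon^2\xi^2)]),$ which tends to zero with $\epsilon.$ For the other terms use
\begin{equation}
\label{Phi}
\sqrt T\Phi(Tk\cdot\bX)=\frac1{2\sqrt T}\int_{-T}^TW(|t|/T)e^{itk\cdot\bX}dt.
\end{equation}
Distinct $k,k'\in\mathcal{K}_r$ satisfy $|tk+sk'|\geq|t|\wedge|s|\gtrsim T$ on the domain of integration. The expectations that arise are combinations of derivatives of order at most two of the characteristic function of $\bX,$ taken within bounded distance of $tk+sk'.$ For fixed $\epsilon$ they are $O(e^{-cT^2}),$ which is smaller than any power of $n.$ It thus suffices to study $H=\sum_{r=m}^MH_r^\epsilon$ for fixed $\epsilon.$

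\emph{Step 4: moments.} Expand $\ex[H^p]$ as a sum over $n\times p$ matrices $\mathbf{K}$ whose columns belong to $\mathcal{K}_{r_1},\ldots,\mathcal{K}_{r_p},$ with $m\leq r_i\leq M.$ By \eqref{Phi} and \eqref{basic}, the term of $\mathbf{K}$ has modulus at most
\begin{equation*}
Cn^{-\sum r_i}T^{-p/2}\int_{cT\leq|t_1|,\ldots,|t_p|\leq T}e^{-c|\mathbf{K}t|^2}dt.
\end{equation*}
Matrices having a row with exactly one nonzero element are therefore negligible in total. Consider the others, and let $v$ be the number of nonzero rows and $b$ the rank. Up to deletion of zero rows there are finitely many matrices, and each arises $O(n^v)$ times. The integral is $O(T^{p-b}).$ Each such type thus contributes
\begin{equation}
\label{type}
O\bigl(n^{v-\sum r_i}T^{p/2-b}\bigr).
\end{equation}

Choose $b$ columns that form a basis of the column space. Call a row private to a basis column if that is the only basis column not vanishing in it. For each basis column with a private row, choose a second column that is nonzero in that row. Its expansion in the basis involves the basis column in question, so it is nonzero in all rows private to that column. The basis and the chosen columns form a set $\mathcal{C}$ of at most $2b$ columns that covers each nonzero row at least twice. A column of order $r$ has $2r$ nonzero elements. Consequently
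\begin{equation}
\label{count}
v\leq\sum_{i\in\mathcal{C}}r_i\leq\sum_{i\leq p}r_i-m(p-2b)_+.
\end{equation}
Since $T\to\infty$ and $T=O(n^{2m}),$ the contribution \eqref{type} tends to zero unless $p\geq2b$ and both inequalities in \eqref{count} are equalities.

In that case $|\mathcal{C}|=2b,$ each nonzero row is covered exactly twice by $\mathcal{C},$ and all other columns have order $m.$ Join two columns of $\mathcal{C}$ if they share a row. In a connected component with $p'\geq2$ columns, a linear relation is determined by any one of its coefficients. The component thus has rank at least $p'-1\geq p'/2.$ Different components have disjoint supports, so their ranks add up to $b=|\mathcal{C}|/2.$ Hence every component consists of two equal columns. Any column outside $\mathcal{C}$ has order $m$ and is a combination of these disjointly supported vectors, so it equals one of them.

We may therefore keep just the matrices in which any two columns are equal or disjointly supported, and no column occurs only once. Their expectations factorise. By \eqref{local},
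\begin{equation*}
\ex[H^p]\to\sum_{\Pi}\prod_{B\in\Pi}\omega_{|B|},
\end{equation*}
where $\Pi$ runs over the partitions of $\{1,\ldots,p\}$ without singletons and
\begin{align*}
\omega_2&=\sum_{r=m}^M\frac{\pi\|W\|_2^2}{2r^2}\infint\chi_\epsilon(2x)^2q_r(x)^2dx,\\
\omega_j&=\frac{c_m^j\kappa^{j/2-1}}{2(m!)^2}\infint\chi_\epsilon(2x)^jq_m(x)^2dx\infint\Phi(y)^jdy,\qquad j\geq3.
\end{align*}
If $\kappa=0,$ these are the cumulants of a centred normal law. If $\kappa>0,$ they are the cumulants of a centred infinitely divisible law. Its normal part comes from the terms with $r>m,$ and its L\'evy measure is the image of $q_m(x)^2dxdy/(2\kappa(m!)^2)$ under the bounded map $c_m\sqrt\kappa\chi_\epsilon(2x)\Phi(y).$ Both laws are determined by their moments, so $H$ converges in distribution. Letting $\epsilon\to0$ and then $M\to\infty,$ and using \eqref{Vm}, we obtain the theorem.
\end{proof}

From here on $n\geq5$ is fixed and $d=n-1.$ Let $\mathcal{H}=\{x\in\mathbb{R}^n:\sum_jx_j=0\}$ and $\Lambda=\mathbb{Z}^n\cap\mathcal{H},$ a lattice of rank $d.$ By Lemma \ref{lem-fourier}, $a_k$ is real and vanishes for $k\notin\Lambda.$ The derivatives of $F$ of order $p$ are $O(\delta^{-p-1}),$ and so
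\begin{equation}
\label{abs}
\sum_k|a_k|\lesssim\delta^{-C}.
\end{equation}
Let $\beta=\nabla\arg P=(\Re(e^{i\theta_j}/P))_{j\leq n}.$ This function is integrable. Its Fourier coefficients $\beta_k,$ $k\in\Lambda,$ lie in $\mathcal{H}$ for $k\neq0,$ because $\beta$ is even and its coordinates sum to one. Since $\|F-1/P\|_1\lesssim\delta,$ we have
\begin{equation}
\label{beta}
\beta_k=\frac{a_k+a_{-k}}2+O(\delta),\qquad\sum_{|k|\leq K}|\beta_k|^2\lesssim\log K\quad(K\geq2).
\end{equation}
The second bound follows from the first and \eqref{energy} with $\delta=K^{-d}.$

The lower bound in Theorem \ref{thm-fixed} needs harmonics that are both slow and large. Different stationary points may cancel in an individual $\beta_k,$ so we localise at one of them and argue by averaging.

\begin{lem}
\label{lem-res}
For almost every $x\in\mathcal{H}$ there is $c(x)>0$ with the following property. For infinitely many powers of two $K$ there exists $k\in\Lambda$ such that
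\begin{equation*}
K/2\leq|k|\leq4K,\qquad|k\cdot x|\leq K^{1-d},\qquad|x\cdot\beta_k|\geq c(x)K^{-d/2}(\log K)^{-2}.
\end{equation*}
\end{lem}

\begin{proof}
\emph{Step 1: a curved point.} Choose $n$ unit complex numbers $z_j$ with sum zero as follows. Take the three cube roots of unity, twice if $n$ is even, and complete them by pairs $\pm1.$ For almost every $x^0\in\mathcal{H},$ the number $\sum_jx_j^0z_j$ is nonzero and its argument $-\vartheta$ is not a multiple of $\pi/6.$ Fix such an $x^0.$ It suffices to prove the claim almost everywhere in a ball around $x^0,$ since countably many of these balls cover almost all of $\mathcal{H}.$

Define $\theta^0$ by $e^{i\theta_j^0}=z_je^{i\vartheta},$ and put $\omega=(\sin\theta_j^0)_j$ and $\omega'=(\cos\theta_j^0)_j.$ These are linearly independent vectors in $\mathcal{H},$ no $\omega_j'$ vanishes, and
\begin{equation*}
x^0\cdot\omega=0,\qquad x^0\cdot\omega'>0,\qquad\sum_j1/\omega_j'\neq0.
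\end{equation*}
For the last relation, note that an opposite pair contributes zero. A triple contributes $-3/\cos3\vartheta,$ because its cosines are the roots of $4y^3-3y=\cos3\vartheta.$

Work on the $d$-dimensional quotient of $\mathbb{T}^n$ by common rotations. Its characters are indexed by $\Lambda.$ Near $\theta^0$ the set $\mathcal{Z}=\{P=0\}$ is a manifold of dimension $d-2.$ Its tangent space at $\theta^0$ is $\{y:y\cdot\omega=y\cdot\omega'=0\}$ modulo constant vectors. As $\omega=-\nabla\Re P(\theta^0),$ the restriction of $\omega\cdot\theta$ to $\mathcal{Z}$ is stationary at $\theta^0,$ with Hessian $-\sum_j\omega_j'y_j^2.$ A vector $y$ in the kernel of this form satisfies $\omega_j'y_j=b\omega_j+b'\omega_j'$ for some $b,b'.$ Then
\begin{equation*}
0=y\cdot\omega=b\sum_j\omega_j^2/\omega_j'=b\sum_j1/\omega_j'.
\end{equation*}
So $b=0$ and $y$ is constant. The stationary point is thus non-degenerate.

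\emph{Step 2: stationary phase.} In the plane, the curl of $\nabla\arg z$ is $2\pi$ times the Dirac mass $\delta_0.$ Pulling back by $P,$ which is a submersion near $\theta^0,$ we obtain there
\begin{equation*}
\partial_\omega(x\cdot\beta)-\partial_x(\omega\cdot\beta)=2\pi\Im(\overline{\partial_\omega P}\,\partial_xP)\,\delta_0(P),\qquad x\in\mathcal{H},
\end{equation*}
in the sense of distributions. The right-hand side is a smooth density on $\mathcal{Z}.$ It does not vanish at $\theta^0$ for $x=x^0,$ since the imaginary part then equals $-|\omega|^2x^0\cdot\omega'.$ The left-hand side has Fourier coefficients $i\Omega_k(x),$ where
\begin{equation*}
\Omega_k(x)=(k\cdot\omega)(x\cdot\beta_k)-(k\cdot x)(\omega\cdot\beta_k).
\end{equation*}
We now use the stationary phase formula with parameters, see Theorem 7.7.6 of \cite{hormander}. In dimension $d-2,$ a single non-degenerate stationary point with nonzero amplitude gives an integral of exact order $|k|^{-(d-2)/2},$ locally uniformly in the parameters. Hence there are a smooth cut-off $\chi$ around $\theta^0,$ a circular cone $\Gamma\subset\mathcal{H}$ around $\omega$ and a ball $B$ around $x^0$ such that
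\begin{equation}
\label{phase}
\Bigl|\sum_{l\in\Lambda}\hat\chi(l)\Omega_{k-l}(x)\Bigr|\gtrsim|k|^{1-d/2}
\end{equation}
for $x\in B$ and all large $k\in\Gamma\cap\Lambda.$ Let $\Gamma_1=\{\xi\in\Gamma:1\leq|\xi|\leq2\}.$ Since $\omega\perp x^0,$ we can shrink $B$ so that the $(d-1)$-dimensional volume of $\Gamma_1\cap x^\perp$ is bounded below for $x\in B.$

\emph{Step 3: uniform integrability.} Let $\Lambda_K=\{k\in\Lambda:K/2\leq|k|\leq4K\}.$ By \eqref{beta}, $\sum_{\Lambda_K}|\beta_k|^2$ is bounded along an infinite sequence of powers of two. Restrict $K$ to this sequence. Put $f_k(x)=K^{d/2-1}|\Omega_k(x)|,$ and let $\|f_k\|$ be the maximum of this seminorm on the unit sphere. Then $\|f_k\|\lesssim K^{d/2}|\beta_k|$ on $\Lambda_K,$ and so
\begin{equation}
\label{fk}
\sum_{\Lambda_K}\|f_k\|^2\lesssim K^d,\qquad\sum_{\Lambda_K}\|f_k\|\lesssim K^d.
\end{equation}
Let $1_k$ be the indicator of $\{x:|k\cdot x|\leq K^{1-d}\},$ and define
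\begin{equation*}
N_K=\sum_{\Lambda_K}1_k,\qquad M_K=\sum_{\Lambda_K}f_k1_k.
\end{equation*}
We have $\int_B1_k\lesssim K^{-d},$ and hence $\int_B\sum_{\Lambda_K}f_k^21_k\lesssim1.$

We also have $\int_BN_K^2\lesssim1.$ To see this, take first $k'$ at distance $s>0$ from the line $\mathbb{R}k.$ Then $\int_B1_k1_{k'}\lesssim K^{2-2d}/(|k|s),$ and $|k|s\geq1$ by integrality. For given $k$ there are $O(K)$ vectors $k'\in\Lambda_K$ with $s\leq1,$ and $O(K2^{i(d-1)})$ with $2^i<s\leq2^{i+1}.$ These pairs contribute $O(K^dK^{2-2d}(K+K^{d-2}))=O(1).$ Parallel pairs contribute $O(K^{-d}\sum_{\Lambda_K}\gcd(k)),$ which is $O(1)$ because $\sum_jj^{1-d}<\infty.$

Since $M_K\leq N_K^{1/2}(\sum f_k^21_k)^{1/2},$ H\"older's inequality shows that $M_K$ is bounded in $L^{4/3}(B).$

\emph{Step 4: a lower bound on average.} Let $g\geq0$ be Lipschitz with compact support in $B,$ and put $I(\xi,f)=|\xi|^{-1}\int_{\xi^\perp}gf,$ the integral being over a hyperplane in $\mathcal{H}.$ For $k\in K\Gamma_1\cap\Lambda,$ $|l|\leq\sqrt K$ and large $K,$ we have $k-l\in\Lambda_K$ and
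\begin{equation*}
\int gf_{k-l}1_{k-l}=2K^{-d}\bigl(I(k/K,f_{k-l})+O(K^{-1/2}\|f_{k-l}\|)\bigr),
\end{equation*}
with a constant depending on $g.$ Sum over $k$ and use \eqref{fk} to get
\begin{equation*}
\int gM_K\geq2K^{-d}\sum_{k\in K\Gamma_1\cap\Lambda}I(k/K,f_{k-l})-O(K^{-1/2}).
\end{equation*}
Multiply by $|\hat\chi(l)|$ and sum over $|l|\leq\sqrt K.$ The $\hat\chi(l)$ decay rapidly and the $\beta_k$ are bounded, so \eqref{phase} gives $\sum_{|l|\leq\sqrt K}|\hat\chi(l)|f_{k-l}\gtrsim1$ on $B.$ By Riemann sums and the coarea formula,
\begin{equation*}
\liminf_K\int gM_K\gtrsim\int_{\Gamma_1}I(\xi,1)d\xi=\int g(x)\frac{\operatorname{vol}_{d-1}(\Gamma_1\cap x^\perp)}{|x|}dx\gtrsim\int g,
\end{equation*}
with constants independent of $g.$

By Step 3 the inequality $\liminf_K\int gM_K\geq c\int g$ extends to indicators $g$ of measurable subsets of $B.$ The reverse Fatou lemma for uniformly integrable sequences then gives $\limsup_KM_K\geq c$ almost everywhere in $B.$ By the Borel--Cantelli lemma, almost everywhere $N_K\leq(\log K)^2$ for all large $K.$ So, infinitely often, some $k\in\Lambda_K$ has $1_k(x)=1$ and $f_k(x)\gtrsim(\log K)^{-2}.$ For this $k$ the second term of $\Omega_k(x)$ is $O(K^{1-d}),$ which is negligible, and $|k\cdot\omega|\lesssim K.$ The lemma follows.
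\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fixed}]
In both parts $T$ runs through a geometric sequence and $\delta=T^{-3}.$ Almost surely \eqref{expansion} then holds for all large $T.$ Given $1\leq R\leq T,$ write the series in \eqref{expansion} as $G_1(t)+G_2(t),$ where $G_1$ contains the terms with $|k^*|\leq R.$ For $g$ supported in $[T,2T],$ Lemma \ref{lem-cov} and \eqref{energy} give
\begin{equation}
\label{high}
\ex\Bigl|\int gG_2\Bigr|^2\lesssim\|g\|_2^2\frac{\log T}R.
\end{equation}
Because of the normal component, the density of $k\cdot\bX/|k|$ is bounded uniformly in $k.$

\emph{Upper bound.} Let $T$ run through the powers of two, and take $R=T^{1/(n-2)},$ so that $T/R=R^{n-3}=T^{2\alpha}.$ We have
\begin{equation*}
\sup_{T\leq t\leq2T}\Bigl|\int_T^tG_1\Bigr|\leq|\bX|\sum_{|k^*|\leq R}|a_k|\Bigl(T\wedge\frac2{|k\cdot\bX|}\Bigr).
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{energy}, the expectation of the last sum is at most a constant times
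\begin{equation*}
\sum_{|k^*|\leq R}|a_k|\frac{\log(T|k|)}{|k|}\lesssim(\log T)^{3/2}\Bigl(\sum_{k\in\Lambda,\,0<|k|\leq R}|k|^{-2}\Bigr)^{1/2}\lesssim T^\alpha(\log T)^{3/2}.
\end{equation*}
Here we first summed over the multiples of each primitive vector.

For $G_2$ we use the Rademacher--Menshov argument. Bisect $[T,2T]$ repeatedly, $L=O(\log T)$ times. By \eqref{abs} we can choose $L$ so that the integral of $|G_2|$ over a smallest interval is $O(|\bX|).$ Up to part of a smallest interval, $[T,t]$ is a union of at most one interval from each level. Summing \eqref{high} over all intervals of all levels, we obtain
\begin{equation*}
\ex\sup_{T\leq t\leq2T}\Bigl|\int_T^tG_2\Bigr|^2\lesssim1+L^2\frac{T\log T}R\lesssim T^{2\alpha}(\log T)^3.
\end{equation*}
By Markov's inequality and the Borel--Cantelli lemma, both suprema are almost surely $O(T^\alpha(\log T)^3).$ Summation over the dyadic blocks proves the upper bound.

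\emph{Lower bound.} Constants in almost sure statements may now depend on $\bX.$ Fix $0<\epsilon<1,$ let $K$ run through the powers of two, and set
\begin{equation*}
U=K^{1-d},\qquad R=K^{1+\epsilon},\qquad T=K^{(1+(d+2)\epsilon)(d-1+\epsilon)+\epsilon}.
\end{equation*}
Since $\sum_{k\in\Lambda\setminus\{0\}}|k|^{-d-\epsilon}<\infty,$ almost surely
\begin{equation}
\label{dioph}
|k\cdot\bX|\gtrsim|k|^{1-d-\epsilon},\qquad k\in\Lambda\setminus\{0\}.
\end{equation}
The projection of $\bX$ on $\mathcal{H}$ has a density, so Lemma \ref{lem-res} applies to it. For infinitely many $K$ it supplies a vector $k_0.$ Put $y_0=k_0\cdot\bX,$ so that $|y_0|\leq U.$ Fix a smooth $g$ supported in $[1,2]$ with integral one, and consider
\begin{equation*}
I=\frac1T\int g(t/T)e^{-ity_0}D_n'(t)dt.
\end{equation*}

We claim that $k_0$ is the only harmonic of $\Re G_1$ that matters in $I.$ Let $k\in\Lambda\setminus\{0,k_0\}$ with $|k^*|\leq R.$ If $|k\cdot\bX|>2U,$ then $|(k-k_0)\cdot\bX|>U.$ Otherwise \eqref{dioph}, applied to $k^*,$ gives $\gcd(k)\lesssim UR^{d-1+\epsilon},$ and hence $|k|\lesssim K^{1+(d+2)\epsilon}.$ We then apply \eqref{dioph} to $k-k_0.$ In either case
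\begin{equation*}
T|(k-k_0)\cdot\bX|\gtrsim K^\epsilon.
\end{equation*}
The Fourier transform of $g$ decays rapidly, and $|k_0|\leq R$ for large $K.$ By \eqref{abs} and \eqref{beta}, the contribution of $\Re G_1$ to $I$ is therefore $\bX\cdot\beta_{k_0}+O(T^{-3}).$

Since $y_0$ is random, we bound the contribution of $G_2$ uniformly. Let
\begin{equation*}
\Psi(y)=\frac1T\int g(t/T)e^{-ity}G_2(t)dt.
\end{equation*}
By \eqref{high}, both $\ex|\Psi(y)|^2$ and $T^{-2}\ex|\Psi'(y)|^2$ are $O(\log T/(TR)).$ As $TU\geq1,$ the one-dimensional Sobolev inequality yields
\begin{equation*}
\ex\sup_{|y|\leq U}|\Psi(y)|^2\lesssim T\int_{-U}^U\ex\bigl[|\Psi(y)|^2+T^{-2}|\Psi'(y)|^2\bigr]dy\lesssim K^{-d-\epsilon}\log K.
\end{equation*}
So almost surely $\sup_{|y|\leq U}|\Psi(y)|\leq K^{-d/2-\epsilon/4}$ for all large $K.$ The contribution of $\Re G_2$ to $I$ is $(\Psi(y_0)+\overline{\Psi(-y_0)})/2.$ By Lemma \ref{lem-res} we conclude that $|I|\gtrsim K^{-d/2}(\log K)^{-2}$ for infinitely many $K.$

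On the other hand, integration by parts gives $|I|\lesssim U\sup_{[T,2T]}|D_n|.$ Thus, infinitely often,
\begin{equation*}
\sup_{T\leq t\leq2T}|D_n(t)|\gtrsim K^{d/2-1}(\log K)^{-2}.
\end{equation*}
Let $\epsilon\to0$ along a sequence. Then $\log T/\log K\to d-1,$ and $(d/2-1)/(d-1)=\alpha.$ Together with the upper bound, this proves the theorem.
\end{proof}

\end{document}
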